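\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{fact}[lem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PEN}{\mathrm{PEN}}

\title{An Efficient Approximation Scheme for Online Scheduling of Crowdsourcing Tasks under Regular Random Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester in a mobile social network meets crowd workers at random times and must decide, at the first meeting with each worker, which tasks to hand over. Existing algorithms replace future meeting times by their means, and their online guarantees depend on the numerical data of the instance. This paper gives an efficient approximation scheme for the stochastic problem itself, with workers of equal speed and the expected total weighted completion time as the objective. For $n$ tasks, $m$ workers with independent Poisson contacts of arbitrary rates, and any $\epsilon>0$, we obtain a randomized online algorithm that is within a factor $1+\epsilon$ of the optimal online policy and runs in time $f(\epsilon)\cdot\mathrm{poly}(n,m)$. The guarantee extends to correlated and heavy-tailed contacts that satisfy a regularity condition with parameter $\kappa$, provided that future meetings can be simulated and expected return times can be evaluated. The factor $f$ then also depends on $\kappa$. Finally, we show that some restriction on the contacts is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a single task with independent, explicitly given meeting time distributions admits no polynomial-time ratio $2^{|I|^{1-\sigma}}$ for any fixed $\sigma>0$, where $|I|$ is the input length.

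\medskip
\noindent\textbf{Key words:} Mobile Crowdsourcing, Stochastic Scheduling, Online Algorithm, Approximation Scheme, Mobile Social Network
\end{abstract}

\section{Introduction}\label{sec:intro}
A mobile user with a large collection of sensing or computing tasks can ask other users for help without involving a central platform. In a mobile social network (MSN), the requester $u_0$ passes tasks to a crowd worker $u_j$ when their devices come into range, and collects the results at later meetings~\cite{Xiao2015,Zhang2025}. The requester does not control when meetings occur. It must therefore weigh the worker at hand against workers who may appear later. Giving the present worker many tasks creates a long queue, while keeping the tasks risks a long wait.

The algorithms of Zhang \textit{et al.}~\cite{Zhang2025} and Chen~\cite{Chen2025,Chen2026} resolve this conflict by replacing each unknown meeting time with its mean. They solve the resulting deterministic problem, and solve it again at each new meeting. The quality of the deterministic solver has been studied closely, but the substitution itself can cost a factor of $2$, even with one task and an exact solver. It also discards all information about tails and correlations. This matters because measured inter-contact times depart from the exponential law~\cite{Chaintreau2007}, and because members of a social circle tend to move together. Chen~\cite{Chen2026} leaves the extension to stochastic contact processes as future work.

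This paper asks how closely an efficient algorithm can approach the best that any requester could do. We show that, for Poisson contacts and for a broad class of dependent contact processes, the loss can be made arbitrarily small. The number of workers, the service times, the weights and the contact rates are unrestricted. As in~\cite{Zhang2025,Chen2025}, the workers have equal speed, and each receives all its tasks at its first meeting.

\subsection{Related Work}
Xiao \textit{et al.}~\cite{Xiao2015} designed greedy task assignment algorithms for MSNs. Zhang \textit{et al.}~\cite{Zhang2025} treated weighted tasks with the Largest-Ratio-First (LRF) rule and its online version CosMOS. Chen~\cite{Chen2025} corrected their analysis, gave a randomized $(1.5+\epsilon)$-approximation for the deterministic problem, and proposed the online algorithm ODIS. Chen~\cite{Chen2026} then obtained the ratio $1.45$ for the deterministic problem with unrelated workers and refined the bound for CosMOS. The online bounds in these papers compare with an omniscient scheduler. They grow without limit when the meeting times are large relative to the service times.

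For deterministic identical machines, Skutella and Woeginger~\cite{Skutella2000} gave an approximation scheme for the total weighted completion time, and Epstein and Levin~\cite{Epstein2014} gave efficient schemes. We take from these papers the separation of tasks by their weight-to-size ratios. Geometric rounding and the bundling of small tasks are also standard~\cite{Alon1998}.

The optimal online policy is the usual benchmark in stochastic scheduling~\cite{Mohring1999}, and it is also studied in online selection and matching~\cite{Dutting2023,Papadimitriou2021}. For Bernoulli processing times and unit weights, there is an approximation scheme for a constant number of sizes~\cite{Antoniadis2025} and a quasi-polynomial scheme in general~\cite{Hwang2026}. In those problems the machines are always at hand and the jobs are random. Here the tasks are known and access to the machines is random.

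Sequential decisions with a simulator form a third line of work. The sparse sampling method of Kearns \textit{et al.}~\cite{Kearns2002}, which we use as a subroutine, takes time exponential in the horizon. Chen and Goldberg~\cite{ChenGoldberg} approximate bounded optimal stopping problems in time polynomial in the horizon, with an exponent that depends on the accuracy. This extends to a constant number of stops~\cite{ChenThesis}. Cetin \textit{et al.}~\cite{Cetin2025} treat online packing under general correlations, with an additive error proportional to the horizon. Our problem calls for a relative error bound, with unbounded costs, an arbitrary number of interacting tasks, and the requirement that every task be assigned on every sample path.

\subsection{Our Contributions}
The results concern $n$ tasks and $m$ workers of equal speed, with one handover per worker.
\begin{itemize}
\item We give a randomized online algorithm whose expected total weighted completion time is at most $1+\epsilon$ times that of the optimal online policy, for every $\kappa$-regular contact process (Definition~\ref{def:regular}). It needs a simulator of future meetings and access to the expected return times. It makes $f(\epsilon,\kappa)\,nm$ simulator calls and $f(\epsilon,\kappa)\,nm^2+O(n\log n)$ other operations (Theorem~\ref{thm:main}).

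\item We show that the Poisson model of~\cite{Xiao2015,Zhang2025,Chen2025} is $1$-regular for all rates, so the scheme applies to it without further assumptions (Corollary~\ref{cor:poisson}). In this model CosMOS and ODIS can lose a factor arbitrarily close to $2$. Regularity also covers arbitrarily dependent contacts in which each worker's conditional contact rate varies by a bounded factor. It further covers independent power-law meeting times of finite mean, with feedback delays of the same mean (Lemma~\ref{lem:examples}).

\item We prove that the problem becomes inapproximable when $\kappa$ is unrestricted. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time online algorithm has ratio $2^{|I|^{1-\sigma}}$ for a fixed $\sigma>0$, even for one task and independent meeting times of finite support (Theorem~\ref{thm:hard}).
\end{itemize}

The scheme rests on three steps. First, the obligation to assign every task is replaced by a bounded penalty, in a way that can be undone online at no cost. Second, the workers are split at random into teams, each responsible for a bounded number of task bundles. Every team observes all meetings, so this step needs no independence between workers. Third, each team uses simulation to recognize meetings that may be among the last of their kind. Only a bounded number of these meetings require a decision, so a lookahead of bounded depth suffices.

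\subsection{Organization}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:limits} examines the earlier algorithms and their benchmark. Section~\ref{sec:look} solves the problem of a single team. Section~\ref{sec:bounded} gives the scheme for tasks with comparable ratios, and Section~\ref{sec:general} extends it to arbitrary tasks. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
The requester holds the tasks $\mathcal S=\{s_1,\ldots,s_n\}$ at time $0$. Task $s_i$ has service time $\tau_i>0$, weight $w_i>0$ and \emph{ratio} $\rho_i=w_i/\tau_i$. For a set $A$ of tasks, $\tau(A)$ and $w(A)$ denote the corresponding sums. The crowd workers are $u_1,\ldots,u_m$. We often identify tasks and workers with their indices.

Worker $u_j$ is first met at a random time $t_j\geq0$. At that meeting it receives a sequence of tasks, possibly empty, which it processes in order. The \emph{position} $x_i$ of a task is its service time plus the service times of its predecessors in the sequence. Assignments are irrevocable and do not affect mobility.

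The \emph{return function} $g_j(x)$ is the expected time at which the requester obtains the result of a task in position $x$ on $u_j$, conditioned on everything observed up to the first meeting with $u_j$. For a task on $u_j$ we write $C_i=g_j(x_i)$. By the tower property, the expected total weighted completion time equals $E[\sum_i w_iC_i]$. In~\cite{Chen2025}, a result arrives at time $t_j+x+t'_j$, where the feedback delay $t'_j$ has mean $1/\lambda_j$. This gives
\begin{equation}\label{eq:poisson}
g_j(x)=t_j+x+1/\lambda_j .
\end{equation}
The same formula holds if contacts are independent Poisson processes and each result is delivered at the first contact after it is ready.

The first meetings form a random sequence of \emph{records} $\omega_1,\ldots,\omega_m$ in non-decreasing order of time. A record contains the identity $j$ of the worker, $t_j$, $g_j$, and any other observations made since the preceding record. A \emph{policy} chooses the $k$th task sequence from $\omega_{\le k}=(\omega_1,\ldots,\omega_k)$ and from private random choices, and it must assign every task. Its \emph{cost} is $E[\sum_i w_iC_i]$. Let $\OPT(A)$ be the infimum of the costs of all policies for the task set $A$, with no limit on computation, and let $\OPT=\OPT(\mathcal S)$. Let $\mathcal H_t$ be the list of records with meeting time strictly less than $t$.

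\begin{defs}\label{def:regular}
(Regular contacts). Let $\kappa\geq1$. The contact process is \emph{$\kappa$-regular} with time scales $\mu_1,\ldots,\mu_m>0$ if the following hold almost surely for every worker $u_j$:
\begin{align}
\max\{\mu_j,\,t_j+x\}\ \le\ g_j(x)\ &\le\ x+\kappa(t_j+\mu_j) &&\text{for } x\ge0, \tag{R1}\\
0\ \le\ g_j(y)-g_j(x)\ &\le\ \kappa(y-x) &&\text{for } 0\le x\le y, \tag{R2}\\
E[t_j\mid\mathcal H_t]\ &\le\ \kappa(t+\mu_j) &&\text{for } t\ge0. \tag{R3}
\end{align}
\end{defs}

Thus $\mu_j$ is the scale of the delays of $u_j$, a small extra load causes a small expected delay, and no history makes a meeting extremely remote. The scales of different workers may differ arbitrarily. Taking $t=0$ in (R3) gives $E[t_j]\le\kappa\mu_j$.

\begin{lem}\label{lem:examples}
The following contact processes are regular.
\begin{enumerate}
\item[(a)] Independent exponential meeting times with rates $\lambda_j$ and return functions~\eqref{eq:poisson} are $1$-regular.
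\item[(b)] Suppose that the conditional contact rate of $u_j$, given the entire past of the network, always lies in $[\lambda_j/\kappa,\lambda_j]$, and that each result is delivered at the first contact after it is ready. Then the process is $\kappa$-regular.
\item[(c)] Suppose that the $t_j$ are independent, $\Pr[t_j>t]=(1+t/a_j)^{-\alpha}$ with $\alpha>1$, and $g_j(x)=t_j+x+E[t_j]$. Then the process is $\frac{\alpha}{\alpha-1}$-regular.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), take $\mu_j=1/\lambda_j$ and use memorylessness.

For (b), take $\mu_j=1/\lambda_j$. From any stopping time, the conditional expected wait for the next contact with $u_j$ lies in $[\mu_j,\kappa\mu_j]$. This gives (R1) and (R3). The delivery times for positions $x\le y$ differ by the sum of the inter-contact gaps that begin in $(t_j+x,t_j+y]$. The conditional expected number of these gaps is at most $\lambda_j(y-x)$, and each has conditional mean at most $\kappa/\lambda_j$ when it begins. This gives (R2).

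For (c), take $\mu_j=E[t_j]=a_j/(\alpha-1)$. Conditions (R1) and (R2) are immediate, and (R3) follows from $E[t_j\mid t_j\ge t]=\frac{\alpha}{\alpha-1}t+\mu_j$.
\end{proof}

Our algorithm is given $\kappa$, the scales $\mu_j$, and a \emph{simulator}. On input $\omega_{\le k}$, the simulator returns a fresh sample of the remaining records from their conditional distribution. Arithmetic (including rounding and logarithms), drawing a random number, and evaluating the return function of a record each count as one operation. Table~\ref{tab:notation} collects the main symbols.

\begin{fact}\label{fact:split}
If $A_1,\ldots,A_r$ partition $A$, then $\sum_{a}\OPT(A_a)\le\OPT(A)$. Moreover, $\OPT(A)\ge\sum_{i\in A}w_i\tau_i$.
\end{fact}
\begin{proof}
Simulate a policy for $A$ and hand over only the tasks in $A_a$. Positions do not increase, so by (R2) completion times do not increase. The second claim follows from (R1).
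\end{proof}

\begin{table}[!ht]
\caption{Main Symbols}\label{tab:notation}
\centering
\begin{tabular}{||c|p{4.6in}||}
\hline
$\tau_i,w_i,\rho_i,x_i$ & Service time, weight, ratio and position of task $s_i$.\\ \hline
$t_j,g_j,\mu_j$ & First meeting time, return function and time scale of worker $u_j$.\\ \hline
$\kappa,\epsilon,\eta$ & Regularity parameter, accuracy, and $\eta=\epsilon/\kappa$.\\ \hline
$R,P$ & Spread of the ratios and truncated total service time (Section~\ref{sec:bounded}).\\ \hline
$D_0,D$ & Bounds on the numbers of rounded ratios and of item types.\\ \hline
$K,M$ & Cutoff time and penalty per unit weight.\\ \hline
$G,\nu$ & Number of teams and bound on the number of items in a team.\\ \hline
\end{tabular}
\end{table}

\section{Limits of Scheduling with Expected Meeting Times}\label{sec:limits}
When CosMOS or ODIS meets $u_j$, it plans with the delay $1/\lambda_j$ for $u_j$. For an unmet worker $u_k$ it uses the delay $2/\lambda_k$ in~\cite{Zhang2025}, and $2/\lambda_k-1/\lambda_j$ in~\cite{Chen2025}. The next theorem consists of elementary examples. They explain why we change both the method and the benchmark.

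\begin{thm}\label{thm:limits}
In the Poisson model with one task, the following hold.
\begin{enumerate}
\item[(a)] Assignments fixed in advance, both versions of CosMOS, and ODIS have no approximation ratio below $2$ with respect to $\OPT$.
\item[(b)] $\OPT$ can be $\Omega(\sqrt m)$ times the expected cost of an omniscient scheduler.
\end{enumerate}
\end{thm}
\begin{proof}
Let the task have weight $1$ and service time tending to $0$, and let $\sigma>0$ be small.

(a) Let $1/\lambda_1=1$ and $1/\lambda_j=1+\sigma$ for $j>1$. Every fixed assignment costs at least $2$. The algorithms of~\cite{Chen2025} wait for $u_1$ and pay $2$. Using the first worker met costs at most $(1+\sigma)(1+1/m)$. For the version of~\cite{Zhang2025}, take $r$ workers with $1/\lambda_j=1$ and $r^2$ workers with $1/\lambda_j=2-\sigma$. The algorithm uses the first worker met, so its cost tends to $2-\sigma$ as $r\to\infty$. Waiting for a worker of the first kind costs $1+1/r$.

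(b) Let all rates be $1$. Then $\OPT\ge1$, whereas
\[
E\Big[\min_j(t_j+t'_j)\Big]=\int_0^\infty\big((1+t)e^{-t}\big)^m\,dt\le\int_0^\infty e^{-mt^2/(2+2t)}\,dt=O(m^{-1/2}).\qedhere
\]
\end{proof}

\section{Lookahead Algorithm for a Bounded Number of Items}\label{sec:look}
This section treats an auxiliary \emph{allocation problem} with at most $\nu$ items. The $k$th record determines a class $\gamma_k\in\{1,\ldots,\Gamma\}\cup\{\bot\}$. At a meeting of class $\gamma$, a policy may hand over a set $B$ of remaining items at cost $c(\gamma,B)\in[0,|B|]\cup\{\infty\}$. Here $c(\gamma,\emptyset)=0$, and $c(\bot,B)=\infty$ for $B\neq\emptyset$. An item $i$ that is never handed over pays a penalty $\pi_i\in[0,1]$. We consider only policies that avoid infinite costs, so every run costs at most $\nu$. The distribution of the records is arbitrary in this section.

Meetings of the same class are interchangeable. It is therefore safe to postpone a handover as long as enough meetings of its class are still to come. In a complete sequence of records, call meeting $k$ \emph{late} if $\gamma_k\ne\bot$ and fewer than $\nu$ subsequent meetings have class $\gamma_k$. There are at most $\Gamma\nu$ late meetings. Lateness depends on the future, so Algorithm~\ref{alg:look} tests it on simulated futures. For an accuracy $\xi\in(0,1)$, let
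\[
z=\lceil3\nu^2/\xi\rceil,\qquad H=\lceil3z\Gamma\nu^2/\xi\rceil,\qquad N=\lceil(6H^22^\nu\nu/\xi)^2\rceil .
\]
A meeting is \emph{flagged} if it is late in at least one of $z$ independent continuations of the records seen so far.

Let $h_\ell$ consist of the records and flags up to the $\ell$th flagged meeting, and let $\gamma(h_\ell)$ be the class of that meeting. The history $h_0$ is empty. If there are fewer than $H$ flags, we append dummy flagged meetings of class $\bot$. For a set $X$ of items, define $W_H(h_H,X)=\sum_{i\in X}\pi_i$ and
\begin{equation}\label{eq:bellman}
W_{\ell-1}(h_{\ell-1},X)=E\Big[\min_{B\subseteq X}\big\{c(\gamma(h_\ell),B)+W_\ell(h_\ell,X\setminus B)\big\}\ \Big|\ h_{\ell-1}\Big].
\end{equation}
As in~\cite{Kearns2002}, the estimate $\widehat W$ is given by the same recursion, with each expectation replaced by an average over $N$ independent samples of $h_\ell$. One tree of samples serves all sets $X$.

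\begin{algorithm}
\caption{The Flagged Lookahead Algorithm}\label{alg:look}
\begin{algorithmic}[1]
\STATE Let $X$ be the set of all items, and let $\ell=0$.
\FOR{$k=1,2,\ldots,m$}
\STATE Draw $z$ continuations of $\omega_{\le k}$ to decide whether meeting $k$ is flagged.
\IF{it is flagged and $\ell<H$}
\STATE Increase $\ell$ by one and compute $\widehat W_\ell(h_\ell,\cdot)$ from fresh samples.
\STATE Hand over a set $B\subseteq X$ that minimizes $c(\gamma_k,B)+\widehat W_\ell(h_\ell,X\setminus B)$, and set $X=X\setminus B$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:flags}
Restricting policies to act only at the first $H$ flagged meetings increases the optimal expected cost by at most $2\xi/3$.
\end{lem}
\begin{proof}
Let $p_k$ be the probability that meeting $k$ is late, given $\omega_{\le k}$. The meeting is flagged with conditional probability $\phi_k=1-(1-p_k)^z$, and
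\begin{equation}\label{eq:flag}
z\,p_k(1-p_k)^z\le\phi_k\le z\,p_k .
\end{equation}
The left side is at most the probability of exactly one success in $z$ trials, and the right side is a union bound. Since $E[\sum_kp_k]\le\Gamma\nu$, the expected number of flags is at most $z\Gamma\nu$. Hence more than $H$ flags occur with probability at most $\xi/(3\nu)$.

Take any policy $\Pi$, and ignore the limit $H$ for the moment. We simulate $\Pi$ and keep one queue for each class. When $\Pi$ hands over a nonempty set at meeting $k$, we append the set to the queue of $\gamma_k$. Then, if the meeting is flagged and this queue is nonempty, we remove its first set and hand it over. Each set that we hand over costs what it costs under $\Pi$. At most $\nu$ sets ever enter the queues.

Let $J_k=1$ if the queue of $\gamma_k$ is nonempty just before the flag of meeting $k$ is drawn, and let $J_k=0$ otherwise. Call meeting $k$ a \emph{miss} if $J_k=1$ and the meeting is late but not flagged. Condition on $\omega_{\le k}$, the earlier flags and the random choices of $\Pi$. Then $J_k$ is fixed, while lateness and the flag are independent with probabilities $p_k$ and $\phi_k$. By~\eqref{eq:flag},
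\[
E[\text{number of misses}]=E\sum_kJ_k\,p_k(1-p_k)^z\le\frac1z\,E\sum_kJ_k\phi_k\le\frac\nu z\le\frac{\xi}{3\nu},
\]
because $E\sum_kJ_k\phi_k$ is the expected number of sets removed.

We claim that every queue ends empty if there is no miss. Fix a class. At each of its late meetings, at most one set is appended, and one is removed if any is present. So if the queue is empty just before or just after some late meeting, it ends empty. This applies when the class has fewer than $\nu$ meetings, since all of them are late. Otherwise the class has $\nu$ late meetings. If its queue were nonempty after each of them, then $\nu$ sets would be removed and another would remain, which is impossible.

Thus, except with probability $2\xi/(3\nu)$, the new policy finishes within $H$ flags and pays exactly what $\Pi$ pays. In the exceptional case we stop it after $H$ flags, and it pays at most $\nu$.
\end{proof}

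The next lemma gives the guarantee of Algorithm~\ref{alg:look}.

\begin{lem}\label{lem:look}
The expected cost of Algorithm~\ref{alg:look} exceeds the optimum of the allocation problem by at most $\xi$. The algorithm makes $Fm$ simulator calls and $Fm^2$ other operations, including class evaluations, where $F$ depends only on $\nu$, $\Gamma$ and $\xi$.
\end{lem}
\begin{proof}
By backward induction, $W_0(h_0,X)$ with $X$ the set of all items is the optimum of the restricted problem in Lemma~\ref{lem:flags}. The minimum in~\eqref{eq:bellman} lies in $[0,\nu]$. An average of $N$ independent copies therefore has expected absolute error at most $\nu/\sqrt N$. There are at most $2^\nu$ sets $X$, and taking a minimum does not increase the largest error. Induction gives, for every $h_\ell$,
\[
E\max_X\big|\widehat W_\ell(h_\ell,X)-W_\ell(h_\ell,X)\big|\le(H-\ell)\,2^\nu\nu/\sqrt N .
\]
At each step, the chosen set attains the true minimum in~\eqref{eq:bellman} up to twice the largest error. Summing over the $H$ steps, the expected loss is at most $2H^22^\nu\nu/\sqrt N\le\xi/3$. Together with Lemma~\ref{lem:flags}, this proves the cost bound.

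Given $\omega_{\le k}$, the flags of the first $k$ meetings are independent of the later records. We can thus sample $h_\ell$ given $h_{\ell-1}$ by drawing one continuation and then drawing its flags. This takes at most $1+zm$ simulator calls, each of which returns at most $m$ records. The algorithm uses at most $H(N+1)^H$ such samples, and $zm$ further calls for the real flags.
\end{proof}

\section{Approximation Scheme for Tasks with Comparable Ratios}\label{sec:bounded}
Fix $0<\epsilon\le1/10$, and let $\eta=\epsilon/\kappa$. In this section the contacts are $\kappa$-regular and all ratios lie within a factor $R$ of each other. We reduce the problem to allocation problems whose parameters are bounded in terms of $\epsilon$, $\kappa$ and $R$. Algorithm~\ref{alg:team} lists the steps, which the following subsections define.

\begin{algorithm}
\caption{The Team Scheduling Algorithm}\label{alg:team}
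\begin{algorithmic}[1]
\STATE Normalize the instance, set aside the long and residual tasks, and round the others into items.
\STATE Draw the cutoff $K$ of the penalty problem.
\STATE Divide the workers at random, and the items evenly, into $G$ teams.
\STATE Run Algorithm~\ref{alg:look} for every team that has items. All teams observe all meetings.
\STATE At each meeting, complete the team's decision by the rule of Lemma~\ref{lem:complete}.
\STATE Replace each item by its tasks, and append the tasks that Lemma~\ref{lem:side} assigns to this worker.
\end{algorithmic}
\end{algorithm}

\subsection{Normalization and Rounding}
Let $\Theta=3\kappa^2/\eta$. Let $T>0$ be the least number such that
\[
\sum_i\min\{\tau_i/T,\Theta\}\le|\{j:\mu_j\le T\}| .
\]
The left side is positive, continuous and non-increasing, and it tends to $0$. The right side is non-decreasing and right-continuous, and it vanishes near $0$. So $T$ exists, and it can be found by scanning the sorted breakpoints. We choose the unit of time so that $T=1$, which preserves regularity. We then choose the unit of weight so that $1\le\rho_i\le R$. Let $P=\sum_i\min\{\tau_i,\Theta\}$. The definition and minimality of $T$ give
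\begin{equation}\label{eq:fast}
|\{j:\mu_j<1\}|\le P\le|\{j:\mu_j\le1\}| .
\end{equation}
A worker with $\mu_j\le1$ is called \emph{frequent}.

\begin{lem}\label{lem:lower}
$\OPT\ge P/2$.
\end{lem}
\begin{proof}
Fix a run of a policy, and let $y_j$ be the sum of $\min\{\tau_i,\Theta\}$ over the tasks of $u_j$. By (R1) and $\rho_i\ge1$, these tasks cost at least $\mu_jy_j$. They also cost at least $\sum_i\tau_ix_i\ge y_j^2/2\ge y_j-1/2$. Use the first bound if $\mu_j\ge1$ and the second otherwise. By~\eqref{eq:fast}, the total is at least $P-P/2$.
\end{proof}

Round each ratio up to a power of $1+\eta$. This leaves at most $D_0=1+\lceil\log_{1+\eta}R\rceil$ rounded ratios. Let
\[
\delta=\frac{\eta\min\{1,P\}}{\kappa RD_0}.
\]
A task is \emph{long} if $\tau_i>\Theta$, \emph{tiny} if $\tau_i\le\eta\delta$, and \emph{medium} otherwise. Let $\mathcal S^0$ be the set of tiny and medium tasks, so that $\tau(\mathcal S^0)\le P$.

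Each medium task becomes an \emph{item} whose size is $\tau_i$ rounded up to a power of $1+\eta$. The tiny tasks of each rounded ratio are packed greedily into \emph{bundles} with total service time in $[\delta,(1+\eta)\delta]$, until less than $\delta$ is left. Each bundle becomes an item of size $(1+\eta)\delta$. The tiny tasks left over are \emph{residual}. The weight of an item is its size times its rounded ratio.

Items with equal size and weight have the same \emph{type} and are interchangeable. The medium service times lie in $(\eta\delta,\Theta\min\{1,P\}]$, so the number of types is at most
\[
D=D_0\big\lceil3+\log_{1+\eta}(\Theta\kappa RD_0/\eta^2)\big\rceil .
\]
Let type $d$ have $n_d$ items, each of size $p_d$ and weight $v_d$. By construction,
\begin{equation}\label{eq:items}
\eta\delta\le p_d\le2\Theta,\qquad v_d\le2Rp_d,\qquad\sum_dn_dp_d\le2P,\qquad\sum_dn_dv_d\le2RP .
\end{equation}
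Replacing items by their tasks increases neither positions nor total weights, so it does not increase the cost. Let $\OPT_{\rm item}$ be the optimum when the items are scheduled as tasks.

\begin{lem}\label{lem:round}
$\OPT_{\rm item}\le(1+4\epsilon)\OPT(\mathcal S^0)+2\epsilon P$.
\end{lem}
\begin{proof}
We simulate a policy for $\mathcal S^0$ and convert its sequences online by systematic sampling~\cite{Madow1949}. Draw $\theta$ uniformly from $[0,1)$. For each rounded ratio, lay the tiny tasks end to end on $[0,\infty)$ as half-open intervals of length $\tau_i$. They are ordered by meeting, and within a meeting by position. If the interval of a task contains a point of $\{(\theta+r)\delta:r=0,1,\ldots\}$, replace the task by an unused bundle of that ratio, if there is one. Delete all other tiny tasks, and replace each medium task by its item. Tiny tasks of total length $y$ cover at least $\lfloor y/\delta\rfloor$ points and form at most $\lfloor y/\delta\rfloor$ bundles. Hence every item is assigned.

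Condition on the simulated run. A tiny task contains a point with probability $\tau_i/\delta$. So for every task $i$, the expected weight put in its place is at most $(1+\eta)^2w_i$. Consecutive intervals of total length $y$ contain at most $y/\delta+1$ points. So an item that replaces $i$ has position at most $(1+\eta)(x_i+D_0\delta)$. By (R2) and $x_i\le C_i$, its completion time is at most
\[
C_i+\kappa\eta x_i+\kappa(1+\eta)D_0\delta\le(1+\epsilon)C_i+(1+\eta)\eta/R .
\]
Now sum over $i$, and use $w(\mathcal S^0)\le RP$, $\eta\le\epsilon$ and $(1+\epsilon)^3\le1+4\epsilon$.
\end{proof}

\begin{lem}\label{lem:side}
Fix a policy for the items. Append all residual tasks to one uniformly random frequent worker. Then append the long tasks to distinct frequent workers by a uniformly random injection. If these choices are independent of each other and of everything else, the added cost is at most
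\[
4\epsilon P+(1+\epsilon)\sum_{i\ \mathrm{long}}w_i\tau_i .
\]
\end{lem}
\begin{proof}
There are at most $P/\Theta$ long tasks, so the injection exists by~\eqref{eq:fast}. Appending tasks delays no earlier task. A task on a frequent worker has $C_i\le x_i+\kappa(t_j+1)$, and $E[\kappa(t_j+1)]\le2\kappa^2$. By~\eqref{eq:fast}, the tasks of $\mathcal S^0$ put an average load of at most $1$ on the frequent workers.

A long task therefore has $E[C_i]\le\tau_i+1+2\kappa^2\le(1+\eta)\tau_i$. A residual task has $E[C_i]\le1+D_0\delta+2\kappa^2\le4\kappa^2$. The total weight of the residual tasks is at most $RD_0\delta\le\eta P/\kappa$.
\end{proof}

\subsection{The Penalty Problem}
Let $L=\lceil2(3\kappa^2+D)/\epsilon\rceil$. Draw $h$ uniformly from $\{1,\ldots,L\}$, and set
\[
K=2^{h+1}\Theta,\qquad M=(3\kappa^2+D)K .
\]
A worker is \emph{usable} if $\mu_j\le K$. Its meeting is \emph{open} if, in addition, $t_j<K$. In the \emph{penalty problem}, items may be handed over only at open meetings, with total size at most $K$ per meeting. An item that is handed over pays its weighted completion time, and any other item pays $M$ times its weight. Let $\PEN_K$ be the optimum of this problem. Note that one meeting can receive at most $b_d=\lfloor K/p_d\rfloor$ items of type $d$.

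\begin{lem}\label{lem:cutoff}
$E_K[\PEN_K]\le(1+\epsilon)\OPT_{\rm item}$.
\end{lem}
\begin{proof}
Simulate a policy for the items, but withhold every item with $C_i\ge K$. This can be done online because $g_j$ is known at the meeting. The withheld items form a suffix of each sequence. By (R1), each other item is handed over at an open meeting and has position below $K$. For any $C>0$, the possible values of $K$ that do not exceed $C$ sum to at most $2C$. Averaged over $K$, the penalty per unit weight of item $i$ is thus at most $(3\kappa^2+D)\,2C_i/L\le\epsilon C_i$.
\end{proof}

A policy for the penalty problem may let all usable workers pass and keep items that can no longer be placed cheaply. The next lemma prevents this. It forces an item out at the moment when a penalty becomes unavoidable.

\begin{lem}\label{lem:complete}
Every policy $\Pi$ for the penalty problem can be converted online into a policy that assigns all items and has no larger expected cost.
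\end{lem}
\begin{proof}
We simulate $\Pi$. At each open meeting, we hand over the same sequence of types as $\Pi$, followed by some \emph{forced} items. Consider a type $d$. Let $y$ be the number of its items that we hold, and let $r$ be the number of usable workers not yet met. We maintain $y\le b_dr$. This holds initially, since $b_dp_d\ge K/2\ge2$ and $n_dp_d\le2P\le2r$ by~\eqref{eq:fast} and~\eqref{eq:items}.

Suppose that $\Pi$ requests $a\le b_d$ items of type $d$ at an open meeting, with $y$ and $r$ taken just before it. We supply these items and force $\max\{0,\,y-a-b_d(r-1)\}$ more. The request can always be met. Until the first forced item, our stock equals that of $\Pi$. Afterwards $y=b_dr$ holds exactly, so $y\ge b_d$ before each further open meeting. The worker receives $\max\{a,\,y-b_d(r-1)\}\le b_d$ items of type $d$.

At time $K$, we fix an allocation of the remaining items to the usable workers not yet met, with at most $b_d$ items of type $d$ for each. The invariant makes this possible. These items also count as forced, and each is handed over when its worker is met. In the end, the number of forced items of each type equals the number that $\Pi$ leaves over.

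The items requested by $\Pi$ cost what they cost under $\Pi$. A forced item has position at most $DK$, so by (R1) its completion time is at most $DK+\kappa(t_j+K)$. At an open meeting this is at most $M$. The allocation made at time $K$ depends only on $\mathcal H_K$ and on private random choices. Conditioned on these, (R3) bounds the mean of $t_j$ by $2\kappa K$, so the expected completion time is again at most $M$. Hence the penalties of $\Pi$ pay for the forced items.
\end{proof}

\subsection{Random Teams}
Let
\[
\beta=\frac{\epsilon}{6RMD},\qquad G=\max\big\{1,\lfloor\beta^2P/K\rfloor\big\}.
\]
Each worker joins one of $G$ teams independently and uniformly at random. The items of each type are divided among the teams as evenly as possible. Team $a$ solves the penalty problem for its own items and workers, while observing all records. Let $\PEN_{K,a}$ be its optimum.

We have $G\ge\beta^2P/(2K)$, so $P/(G\min\{1,P\})\le2K/\beta^2$. By~\eqref{eq:items}, the number of items in a team is at most
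\begin{equation}\label{eq:nu}
\frac{2P}{G\eta\delta}+D\le\nu:=\Big\lceil\frac{4\kappa RD_0K}{\eta^2\beta^2}\Big\rceil+D .
\end{equation}

\begin{lem}\label{lem:teams}
For every $K$, we have $E\big[\sum_a\PEN_{K,a}\big]\le\PEN_K+\epsilon P$, where the expectation is over the teams.
\end{lem}
\begin{proof}
There is nothing to prove if $G=1$, so assume $GK\le\beta^2P$. Take a policy $\Pi$ for the whole penalty problem that does not depend on the teams. Each team can simulate $\Pi$. When it meets one of its own workers, it hands over the sequence of types chosen by $\Pi$, omitting items of which it has run out. In expectation, the items handed over by all teams cost no more than those handed over by $\Pi$.

To bound the penalties, condition on the run of $\Pi$, including all records. Suppose that $\Pi$ gives $y_{jd}\le b_d$ items of type $d$ to $u_j$, and let $Y_d=\sum_jy_{jd}\le n_d$. Let $Y_{ad}$ be the same sum over the workers of team $a$. Only the choice of the teams is still random. Hence $Y_{ad}$ has mean $Y_d/G$ and variance at most $b_dn_d/G$. The number of items of type $d$ left in team $a$ is at most
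\[
\max\Big\{0,\frac{n_d}G+1-Y_{ad}\Big\}\le\frac{n_d-Y_d}{G}+1+\Big|Y_{ad}-\frac{Y_d}G\Big| .
\]
In expectation, the teams together leave at most $G+\sqrt{Gb_dn_d}$ more items of type $d$ than $\Pi$ does. By~\eqref{eq:items}, $p_d\le K$ and $b_dp_d\le K$, the additional penalty is at most
\[
M\sum_d2Rp_d\big(G+\sqrt{Gb_dn_d}\big)\le2RMD\big(GK+\sqrt{2GKP}\big)\le2RMD(\beta^2+\sqrt2\,\beta)P\le\epsilon P.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:solve}
For every $K$ and every choice of the teams, Algorithm~\ref{alg:look} yields team policies with total cost at most $\sum_a\PEN_{K,a}+5\epsilon P$. Its parameters $\nu$, $\Gamma$ and $1/\xi$ are bounded in terms of $\epsilon$, $\kappa$ and $R$.
\end{lem}
\begin{proof}
Let $\zeta=\eta/R$. For an open meeting and $x\in[0,K]$, let $\tilde g_j(x)$ be $g_j(\zeta\lceil x/\zeta\rceil)$ rounded up to a multiple of $\zeta$. By (R1) and (R2),
\[
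g_j(x)\le\tilde g_j(x)\le g_j(x)+2\epsilon/R\le M .
\]
By~\eqref{eq:items}, using $\tilde g_j$ in place of $g_j$ raises the total cost of the teams by at most $4\epsilon P$, and it never lowers a cost.

For a given team, the class of an open meeting with one of its workers is the function $\tilde g_j$. All other meetings have class $\bot$. There are $\Gamma\le(M/\zeta+1)^{K/\zeta+2}$ classes. If a set $B$ has total size at most $K$, let $c(\tilde g_j,B)$ be the cost of its best order under $\tilde g_j$. Otherwise let $c(\tilde g_j,B)=\infty$.

By~\eqref{eq:items}, every item has weight at most $\bar w=2RK\min\{1,P\}$. Dividing all costs and penalties by $\bar wM$ gives an allocation problem as in Section~\ref{sec:look}, with $\nu$ from~\eqref{eq:nu}. Apply Lemma~\ref{lem:look} with $\xi=\epsilon/(2RKM)$. The total error is at most $G\xi\bar wM=\epsilon G\min\{1,P\}\le\epsilon P$, because $G\le\max\{1,P\}$. The bounds on the parameters follow from $K\le2^{L+1}\Theta$.
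\end{proof}

Combining the lemmas gives the ratio of Algorithm~\ref{alg:team}.

\begin{thm}\label{thm:bounded}
If the contacts are $\kappa$-regular and all ratios lie within a factor $R$, then Algorithm~\ref{alg:team} assigns every task and has expected cost at most $(1+32\epsilon)\OPT$.
\end{thm}
\begin{proof}
The teams have disjoint workers and items, so their policies together form a policy for the penalty problem. By Lemmas~\ref{lem:complete}, \ref{lem:solve}, \ref{lem:teams}, \ref{lem:cutoff} and~\ref{lem:round}, in this order, the expected cost of the items is at most
\[
(1+\epsilon)\big((1+4\epsilon)\OPT(\mathcal S^0)+2\epsilon P\big)+6\epsilon P\le(1+6\epsilon)\OPT(\mathcal S^0)+9\epsilon P .
\]
Adding the cost in Lemma~\ref{lem:side} and using Fact~\ref{fact:split} gives at most $(1+6\epsilon)\OPT+13\epsilon P$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{Approximation Scheme for Arbitrary Tasks}\label{sec:general}
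Tasks with very different ratios hardly interfere with each other~\cite{Skutella2000}. We need this fact separately for each worker and each sample path, so that policies for different groups of tasks can run side by side. Let $q=\lceil1/\eta^2\rceil$, and define the \emph{level} of task $i$ as $\lfloor\log_q\rho_i\rfloor$.

\begin{algorithm}
\caption{The Grouped Team Scheduling Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw a residue modulo $q$ uniformly at random.
\STATE Let each level with this residue form a \emph{separator group}, and let the $q-1$ levels between two consecutive separators form a \emph{main group}.
\STATE Run Algorithm~\ref{alg:team} with $R=q^q$ for each nonempty group, using all workers.
\STATE At each meeting, concatenate the sequences of the groups in decreasing order of level.
\end{algorithmic}
\end{algorithm}

The following theorem is our main result. Replacing $\epsilon$ by $\epsilon/62$ gives the ratio $1+\epsilon$.

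\begin{thm}\label{thm:main}
Let $0<\epsilon\le1/10$, and let the contact process be $\kappa$-regular and accessible as described in Section~\ref{sec:prelim}. Then Algorithm~\ref{alg:main} assigns every task and has expected cost at most $(1+62\epsilon)\OPT$. Over all meetings, it makes at most $f(\epsilon,\kappa)\,nm$ simulator calls and $f(\epsilon,\kappa)\,nm^2+O(n\log n)$ other operations, for a computable function $f$.
\end{thm}
\begin{proof}
For sets $A$ and $B$ of tasks, let
\[
\langle A,B\rangle=\sum_{i\in A}\sum_{i'\in B}\min\{\rho_i,\rho_{i'}\}\,\tau_i\tau_{i'}=\int_0^\infty\tau(\{i\in A:\rho_i\ge\rho\})\,\tau(\{i\in B:\rho_i\ge\rho\})\,d\rho .
\]
The integral shows that this form satisfies the Cauchy--Schwarz inequality.

Fix a run and a worker. For the sequence $A$ that a group gives to this worker, let $c_A$ be its cost when it is processed alone. Of two tasks $i,i'$ in a sequence, one delays the other, which adds at least $\min\{\rho_i,\rho_{i'}\}\tau_i\tau_{i'}$ to the weighted sum of the positions. So (R1) gives $\langle A,A\rangle\le2c_A$. If $B$ comes from a higher group than $A$, then $\langle A,B\rangle=w(A)\tau(B)$. By (R2), the concatenated sequence costs at most
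\begin{equation}\label{eq:merge}
\sum_Ac_A+\kappa\sum_{\{A,B\}}\langle A,B\rangle ,
\end{equation}
where the second sum is over unordered pairs of distinct groups.

Suppose that $A$ and $B$ are nonempty, that $B$ is higher, and that at least $\ell$ whole levels lie between their groups. We have
\[
\langle A,A\rangle\ge\frac{w(A)^2}{\max_{i\in A}\rho_i},\qquad\langle B,B\rangle\ge\tau(B)^2\min_{i\in B}\rho_i .
\]
It follows that $\langle A,B\rangle\le q^{-\ell/2}\sqrt{4c_Ac_B}\le\eta^\ell(c_A+c_B)$. This applies to two main groups that are $\ell$ places apart in the order of the main groups, and likewise to two separators.

Let $c_{\rm main}$ and $c_{\rm sep}$ be the sums of $c_A$ over the two kinds of groups. Since $2\sum_{\ell\ge1}\eta^\ell\le3\eta$, the pairs of main groups contribute at most $3\eta c_{\rm main}$ to the second sum in~\eqref{eq:merge}. The pairs of separators contribute at most $3\eta c_{\rm sep}$. Let $X$ and $Y$ be the unions of the main and of the separator sequences. Then $\langle X,X\rangle\le(2+6\eta)c_{\rm main}\le3c_{\rm main}$, and similarly $\langle Y,Y\rangle\le3c_{\rm sep}$. The mixed pairs therefore contribute
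\[
\langle X,Y\rangle\le3\sqrt{c_{\rm main}c_{\rm sep}}\le\tfrac32\big(\eta\,c_{\rm main}+c_{\rm sep}/\eta\big).
\]
Hence~\eqref{eq:merge} is at most $(1+5\epsilon)(c_{\rm main}+c_{\rm sep})+(2\kappa/\eta)\,c_{\rm sep}$.

Sum over the workers, and take expectations with the residue fixed. By Theorem~\ref{thm:bounded} and Fact~\ref{fact:split}, the cost is at most
\[
(1+32\epsilon)\Big((1+5\epsilon)\OPT+\frac{2\kappa}\eta\sum_{\text{separators }\mathcal S'}\OPT(\mathcal S')\Big).
\]
Each level is a separator with probability $1/q\le\eta^2$. By Fact~\ref{fact:split}, the last sum has mean at most $\eta^2\OPT$. The expected cost is thus at most $(1+32\epsilon)(1+7\epsilon)\OPT\le(1+62\epsilon)\OPT$.

It remains to count operations. The value $R$ depends only on $\epsilon$ and $\kappa$. Over all groups, at most $n$ teams have items, and Lemmas~\ref{lem:look} and~\ref{lem:solve} bound the work of each. Sorting takes $O(n\log n+m\log m)$ operations, and the remaining steps take $O(Dnm)$.
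\end{proof}

\begin{cor}\label{cor:poisson}
For independent Poisson contacts with arbitrary known rates and every $\epsilon>0$, there is a randomized online algorithm with expected cost at most $(1+\epsilon)\OPT$ and running time $f(\epsilon)\cdot\mathrm{poly}(n,m)$.
\end{cor}
\begin{proof}
The process is $1$-regular by Lemma~\ref{lem:examples}, and the return functions are given by~\eqref{eq:poisson}. A simulator draws an exponential waiting time for each unmet worker and sorts the results.
\end{proof}

\section{Hardness for Unrestricted Contacts}\label{sec:hard}
This section shows that Theorem~\ref{thm:main} cannot be extended to all contact processes, even independent ones. The reduction uses a rare event that makes a normally convenient worker very remote. The hard computation lies in deciding how costly that event is.

\begin{thm}\label{thm:hard}
Consider instances $I$ with one task, independent meeting times whose finitely supported distributions are listed in binary, and return functions $g_j(x)=t_j+x+d_j$ with given feedback delays $d_j\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $\sigma>0$ does a randomized polynomial-time online algorithm have expected cost at most $2^{|I|^{1-\sigma}}\OPT$ on all such instances.
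\end{thm}
\begin{proof}
The symbols in this proof are local to it. Take a graph with $N\ge3$ vertices and edges $e_1,\ldots,e_L$, where $L\ge3$, and an integer $1\le k\le N$. It is NP-hard to decide whether the graph has an independent set of size $k$. Let $X\ge2^{N+4}$ be a power of two, and set
\[
B=X^4,\qquad A=B^{N-k+1},\qquad Z=A^2B^{Lk+1}.
\]
The task has $\tau=w=1$. Simultaneous meetings occur in a fixed order. The workers are as follows.
\begin{itemize}
\item The \emph{first worker} is met at time $0$ and has delay $X^2$.
\item The \emph{main worker} has delay $0$. It is met at time $2$ with probability $1-1/A$, and at time $Z$ otherwise.
\item For $0\le\ell\le L$, \emph{checkpoint} $\ell$ is met at time $2\ell+3$. Its delay is $A^2$ if $\ell=0$, and $A^2B^{\ell k+1}$ otherwise.
\item Each vertex $v$ has a worker with delay $A$, who is met at time $1$ with probability $1/B$. Otherwise this worker is met at one of the times $4,6,\ldots,2L+2,Z$. In that case, for $1\le\ell\le L$, it is still unmet after time $2\ell+2$ with conditional probability $B^{-\ell-1}$ if $v\in e_\ell$, and $B^{-\ell}$ if $v\notin e_\ell$.
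\end{itemize}
The last probabilities are non-increasing in $\ell$, so they define a distribution. Let $U$ be the set of vertices not met at time $1$. Given $U$, the probability that all of them are still unmet at checkpoint $\ell\ge1$ is $B^{-\ell|U|-|U\cap e_\ell|}$.

\emph{Suppose that there is an independent set $U^*$ of size $k$.} We show that every policy that declines the first worker costs at least $B/2$. It suffices to consider deterministic policies. The event $U=U^*$ has probability $B^{k-N}(1-1/B)^k\ge B^{k-N}/2$. Condition on this event. If the policy assigns the task at time $1$, it pays at least $A$. Otherwise, consider the history in which the main worker and all of $U^*$ are met at time $Z$. On this history the policy chooses some checkpoint $\ell$ or waits until $Z$. The real history agrees with it up to checkpoint $0$ with probability $1/A$. It agrees up to checkpoint $\ell\ge1$ with probability at least $A^{-1}B^{-\ell k-1}$, since $|U^*\cap e_\ell|\le1$. Agreement up to checkpoint $L$ implies agreement throughout. In each case the conditional expected cost is at least $A$. The total cost is therefore at least $AB^{k-N}/2=B/2$.

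\emph{Suppose that there is no such independent set.} Define
\[
\psi(U)=\min\Big\{1,\ \min_{1\le\ell\le L}B^{\ell(k-|U|)+1-|U\cap e_\ell|}\Big\}.
\]
Consider the policy that waits until time $2$ and uses the main worker if it appears. If it does not, the policy selects an index $\ell$ attaining $\psi(U)$, where $\ell=0$ corresponds to the value $1$. It uses the next vertex worker if one is met before checkpoint $\ell$, and it uses that checkpoint otherwise. Since $2L+3\le A$, its cost is at most
\[
3+\frac1A\big(2L+3+A+A^2E[\psi(U)]\big)\le5+\sum_UB^{|U|-k+1}\psi(U).
\]
Here we used that each set $U$ has probability at most $B^{|U|-N}$. Every term of the sum is at most $1$. For $|U|<k$ this follows from $\psi\le1$. If $|U|=k$, then $U$ contains an edge, so $\psi(U)\le1/B$. If $|U|=k+a$ with $a\ge1$, then the index $\ell=L$ bounds the term by $B^{2+a-La}\le1$. Hence $\OPT\le2^N+5$.

Now take an algorithm with ratio at most $X$. In the first case $\OPT\le X^2+1$, so the algorithm declines the first worker with probability at most $2X(X^2+1)/B\le1/3$. In the second case it uses the first worker with probability at most $X(2^N+5)/X^2\le1/3$. Its first decision thus solves the independent set problem with bounded error.

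Finally, $|I|\le N^c\log_2X$ for an absolute constant $c$. Choose $\log_2X=N^{c'}$ for an integer $c'\ge2$ with $(c+c')(1-\sigma)\le c'$. Then the reduction takes polynomial time, and $2^{|I|^{1-\sigma}}\le X$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
We studied crowdsourcing in mobile social networks without replacing the meeting times by their means. For workers of equal speed and one handover per worker, the optimal online policy can be approximated to any accuracy under Poisson contacts. The same holds for every $\kappa$-regular process that can be simulated and whose return functions can be evaluated. The degree of the polynomial in the running time depends on neither $\epsilon$ nor $\kappa$. Without a restriction on the contacts, even one task is hard to approximate.

The scheme is a theoretical result, and we have not evaluated it experimentally. With our parameters, $f$ is triply exponential in a polynomial of $\kappa/\epsilon$. Reducing this dependence is a natural next step.

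It also remains open whether the result extends to workers with different speeds, or to a requester who may hand over further tasks at repeated meetings. In the latter setting, two meetings with the same worker share a queue, so meetings of equal class are no longer interchangeable.

\end{document}
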